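\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Small Deviations of the Empirical Process of Multivariate Gaussian under General Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered Gaussian vector in $\sR^n$ with unit variances and an arbitrary, possibly singular, covariance matrix $C$, and let $m=n/\Vert C\Vert$. We prove that the empirical distribution of its components is within Wasserstein distance $\eps$ of the normal law with probability at least $c\exp(-K/(m\eps^2))$, for every $\eps\geq K\ln^2(2m)/m$. In the worst case over $C$, the exponent is optimal up to a constant and the range is optimal up to the logarithm. The same construction shows that every isotropic random vector $Y$ in $\sR^d$ with $\operatorname{Var}\vert Y\vert^2=O(d)$ has a marginal within Wasserstein distance $O(\ln^2d/d)$ of the normal law, although its typical marginals may be at distance $d^{-1/2}$. For the Kolmogorov distance we reach $m^{-3/4}$ up to logarithms, and we do not know whether this is optimal. If the components are passed through different increasing maps, the smallest attainable Kolmogorov distance to the mean has worst-case order $m^{-2/3}$, up to a logarithm.
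\end{abstract}

\section{Introduction}

The empirical distribution of correlated normal variables arises in multiple testing, in time series and in high-dimensional geometry. Its behavior under an arbitrary covariance matrix $C$ with unit diagonal was studied in \cite{AS,DR,Hou}. Hou \cite{Hou} bounded its expected Kolmogorov distance to the normal law by $16((n+\Delta)/n^2)^{1/3}$, where $\Delta=\sum_{i\neq j}\vert C_{ij}\vert$. Huo and Shimizu \cite{HS} raised the exponent to $1/2$, up to a logarithm. Related bounds under functional inequalities are due to Bobkov and G\"otze \cite{BG}.

These results say that the distance is seldom large. We ask how small it can be, and with what probability. For independent samples this is the classical small deviation problem \cite{Mog}, and a distance of order about $1/n$ is reached by placing the observations at the quantiles. Under general dependence the observations cannot be placed one by one. The vector may be confined to a subspace of dimension much smaller than $n$, and it is not clear that this subspace contains any outcome much more regular than a typical one.

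The question has a geometric form. If $X_i=\ip{v_i}{G}$ with $G$ standard Gaussian, the empirical distribution is a random one-dimensional projection of the points $v_i$. Most projections of an isotropic distribution concentrated near a sphere in $\sR^d$ are close to normal \cite{Sud,DF}, at rate $d^{-1/2}$ up to a logarithm \cite{BCG1}. The faster rate $1/d$ is known for typical projections, in Kolmogorov distance, under structural assumptions: independent coordinates with bounded fourth moments \cite{KS}, a second order correlation condition, with an extra logarithm \cite{BCG2}, or log-concavity \cite{Kla}. Some such assumption is needed for typical projections. We show that, in Wasserstein distance, none is needed for the best projection. To our knowledge no rate beyond $d^{-1/2}$ was known in this generality.

Our method is to generate $G$ by a Brownian motion and to slow the motion down in the directions that would change the predicted empirical distribution. When time $\tau$ remains, the prediction is smooth at scale $\sqrt\tau$, so only about $\tau^{-1/2}$ directions matter. Slowing down creates a bias, but its size in $L^1$ is only about $1/m$ on each dyadic time scale. Walks restricted to subspaces come from discrepancy theory \cite{Ban,LM}, and tracking the conditional law of the endpoint is in the spirit of stochastic localization \cite{Eld}. We pass back to Gaussian probabilities by an entropy estimate of Eldan, Mikulincer and Zhai \cite{EMZ}.

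Section \ref{main} states the results and gives examples. Section \ref{fsb} constructs the slowed motion and derives finite sample bounds from it. Section \ref{proofs} proves the main results, and Section \ref{disc} describes what remains open.\\

\noindent\textbf{Notation:} $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\gamma$ is the standard Gaussian measure on $\sR^d$. The Wasserstein distance between distribution functions is $W_1(F,H)=\int\vert F-H\vert\,dt$. We write $\vert\cdot\vert$ for the Euclidean norm, $\Vert C\Vert$ for the operator norm and $\preceq$ for the positive semidefinite order. The letters $K$ and $c$ denote positive universal constants that may change from line to line.

\section{Main Results}\label{main}

\begin{defi}
A vector $X\sim\cN(0,C)$ in $\sR^n$ is \textbf{standardized} if $C_{ii}=1$ for all $i$. Its \textbf{effective size} is $m=n/\Vert C\Vert\in[1,n]$. We put
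\begin{equation*}
L=\ln(2m),\qquad \widehat F_n(t)=\frac1n\sum_{i=1}^n\mathbf 1(X_i\leq t).
\end{equation*}
\end{defi}

The first theorem says that, whatever the correlations, a very accurate empirical distribution is about as likely as for $m$ independent observations, or more so.

\begin{thm}\label{thmW}
\emph{(a)} For every standardized Gaussian vector and every $\eps\geq KL^2/m$,
\begin{equation*}
P\big(W_1(\widehat F_n,\Phi)\leq\eps\big)\geq c\exp\Big(-\frac{K}{m\eps^2}\Big).
\end{equation*}
In particular, some point of the range of $C$ has $W_1(\widehat F_n,\Phi)\leq KL^2/m$.

\emph{(b)} Suppose that $X$ consists of $m$ independent standard normal variables, each repeated $n/m$ times. Then $W_1(\widehat F_n,\Phi)\geq1/(2m)$ always, and for every $\eps>0$,
\begin{equation*}
P\big(W_1(\widehat F_n,\Phi)\leq\eps\big)\leq 6\exp\Big(-\frac{c}{m\eps^2}\Big).
\end{equation*}
\end{thm}

The finite sample bound behind part (a) has the following geometric consequence.

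\begin{cor}\label{coriso}
Let $Y$ be a random vector in $\sR^d$, $d\geq2$, with $\E YY^T=I$ and $\operatorname{Var}\vert Y\vert^2\leq\sigma^2d$. There is a unit vector $\theta$ such that the distribution function $F_\theta$ of $\ip{Y}{\theta}$ satisfies
\begin{equation*}
W_1(F_\theta,\Phi)\leq K\,\frac{\sigma^2+\ln^2d}{d}.
\end{equation*}
\end{cor}

The order $1/d$ cannot be improved: take $Y$ uniform on the $d$ scaled basis vectors $\sqrt d\,e_j$ and use Theorem \ref{thmW}(b). We next turn to the Kolmogorov distance, which is the statistic considered in \cite{Hou}.

\begin{thm}\label{thmK}
For every standardized Gaussian vector and every $\delta\geq KL^{3/2}m^{-3/4}$,
\begin{equation*}
P\Big(\sup_t\vert\widehat F_n(t)-\Phi(t)\vert\leq\delta\Big)\geq\exp\Big(-KL-\frac{KL^3}{m\delta^2}\Big).
\end{equation*}
\end{thm}

Theorem \ref{thmK} depends on the components having a common distribution. When the marginals may differ, the exponent changes, and we can determine it.

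\begin{thm}\label{thmC}
Let $X\sim\cN(0,C)$ be standardized, and let $T_1,\dots,T_n:\sR\to\sR$ be continuous and strictly increasing. Define
\begin{equation*}
H^x(t)=\frac1n\sum_{i=1}^n\mathbf 1(T_i(x_i)\leq t),\qquad H=\E H^X,\qquad \mathcal D=\inf_{x\in\operatorname{range}C}\ \sup_t\vert H^x(t)-H(t)\vert.
\end{equation*}
Then $\mathcal D\leq KLm^{-2/3}$. For arbitrarily large $n$ there are examples with $\Vert C\Vert=3$ and $\mathcal D\geq cm^{-2/3}$.
\end{thm}

Two examples illustrate the scope of these statements.\\

\noindent\textbf{Long-range dependence} \; If $\vert C_{ij}\vert\leq(1+\vert i-j\vert)^{-D}$ with $0<D<1$, then $\Vert C\Vert=O(n^{1-D})$. Theorem \ref{thmW} gives the lower bound $c\exp(-O(n^{-D}\eps^{-2}))$ for $\eps$ down to order $n^{-D}\ln^2n$. No stationarity is required.\\

\noindent\textbf{Trigonometric polynomials} \; Let $k_1,\dots,k_N$ be distinct positive integers and let $U$ be uniform on $[0,2\pi]$. The vector $\sqrt2(\cos k_jU,\sin k_jU)_{j\leq N}$ satisfies the assumptions of Corollary \ref{coriso} with $\sigma=0$. So every set of $N$ frequencies carries a real trigonometric polynomial of unit $L^2$ norm whose value distribution is within $K\ln^2(2N)/N$ of the normal law in $W_1$.

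\begin{rem}
The quantity $m$ cannot be replaced by $n^2/(n+\Delta)$ in Theorem \ref{thmK}. As in \cite{Hou}, let $k$ components coincide, and take the others independent. Every outcome then has an atom of mass $k/n$, so its Kolmogorov distance to $\Phi$ is at least $\sqrt\Delta/(2n)$.
\end{rem}

\section{Finite Sample Bounds for Multivariate Gaussian}\label{fsb}

Let $(v_i)$ be a measurable family of vectors in $\sR^d$ indexed by a probability space, and write $\Av$ for the average over $i$. Throughout this section we assume that
\begin{equation}\label{hyp}
\tfrac12\leq\vert v_i\vert\leq2,\qquad \Av v_iv_i^T\preceq I/m.
\end{equation}
A standardized Gaussian vector fits this setting: write $X_i=\ip{v_i}{G}$ with $G\sim\gamma$ and unit vectors $v_i$, and average uniformly over $\{1,\dots,n\}$. Testing against unit vectors and using the Cauchy--Schwarz inequality gives, for real coefficients $y_i$,
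\begin{equation}\label{bessel}
\vert\Av y_iv_i\vert^2\leq\frac1m\Av y_i^2.
\end{equation}
For $g\in\sR^d$ put $F^g(t)=\Av\mathbf 1(\ip{v_i}{g}\leq t)$. Its Gaussian mean is $\overline F(t)=\Av\Phi(t/\vert v_i\vert)$.

Let $B$ be a standard Brownian motion in $\sR^d$. A \textbf{control} is a progressively measurable process of symmetric matrices $0\preceq Q_s\preceq I$, $0\leq s<1$. We associate with it
\begin{equation*}
g_s=\int_0^sQ_r^{1/2}dB_r,\quad \tau=1-s,\quad x_i=\ip{v_i}{g_s},\quad a_i=v_i^T(I-Q_s)v_i,\quad N_s=\tr(I-Q_s).
\end{equation*}
Thus $a_i\geq0$ is the rate at which component $i$ loses variance, and Eq.~\eqref{hyp} gives
\begin{equation}\label{loss}
\Av a_i\leq N_s/m.
\end{equation}
In every control used below, $Q_s^{1/2}$ is a bounded smooth function of $(s,g_s)$ for $s<1$, possibly replaced by $I$ after a fixed time. The resulting stochastic differential equation has a strong solution, and the martingale $g_s$ converges as $s\to1$.

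For $S\succeq0$ let $\rho(S)=\tr S(I+S)^{-1}$. The matrix $Q=(I+S)^{-1}$ satisfies
\begin{equation}\label{resolvent}
\tr(I-Q)=\tr(QS)=\rho(S),\qquad yy^T\preceq\kappa S\ \Longrightarrow\ y^TQy\leq\kappa.
\end{equation}
We also use the exponential inequality for a continuous martingale $M$ in a Hilbert space, with $M_0=0$ and scalar quadratic variation $[M]$:
\begin{equation}\label{expo}
P\big(\Vert M_s\Vert\geq y\text{ and }[M]_s\leq V\text{ for some }s\big)\leq2e^{-y^2/(2V)}.
\end{equation}
It holds because $\cosh(\lambda\Vert M\Vert)e^{-\lambda^2[M]/2}$ is a supermartingale for each $\lambda>0$.

The first lemma compares $g_1$ with a Gaussian vector. The argument is from \cite{EMZ}.

\begin{lem}\label{lement}
For every control, $\E\vert g_1-B_1\vert^2\leq\int_0^1\E N_s\,ds$. If a Borel set $A$ satisfies $P(g_1\in A)\geq1/2$, then
\begin{equation*}
\gamma(A)\geq\frac14\exp\Big(-\int_0^1\frac{\E N_s}{\tau}\,ds\Big).
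\end{equation*}
\end{lem}

\begin{proof}
We have $\tr(I-Q_s^{1/2})^2\leq N_s$, so the first claim follows from the It\^o isometry. Let $J$ be the integral in the second claim, which we may assume finite, and set
\begin{equation*}
u_s=\int_0^s\frac{Q_r^{1/2}-I}{1-r}\,dB_r.
\end{equation*}
Exchanging the order of integration gives $g_1=B_1+\int_0^1u_s\,ds$ and $\E\int_0^1\vert u_s\vert^2ds\leq J$. For any adapted drift $u$, the relative entropy of $B_1+\int_0^1u_s\,ds$ with respect to $\gamma$ is at most $\frac12\E\int_0^1\vert u_s\vert^2ds$ \cite{Leh}. This relative entropy is at least $P(g_1\in A)\ln(1/\gamma(A))-\ln2$, as one sees by restricting to the partition $\{A,A^c\}$. The claim follows.
\end{proof}

If the motion were left free after time $s$, the conditional mean of $F^{g_1}(t)$ would be
\begin{equation*}
F_s(t)=\Av\Phi\Big(\frac{t-x_i}{\vert v_i\vert\sqrt\tau}\Big).
\end{equation*}
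Note that $F_0=\overline F$. Let $\phi_i$ be the density of $\cN(x_i,\vert v_i\vert^2\tau)$ and put $b_t=\Av\phi_i(t)v_i$. We suppress their dependence on $s$, and primes denote derivatives in $t$. It\^o's formula and the heat equation give
\begin{equation}\label{ito}
dF_s(t)=dM_s(t)-\tfrac12\Av a_i\phi_i'(t)\,ds,\qquad M_s(t)=-\int_0^s\ip{b_t}{dg_r}.
\end{equation}
The directions in which the motion changes $F_s$ are described by the matrix
\begin{equation*}
\Gamma_s=\int_\sR\big(b_tb_t^T+\tau\,b_t'b_t'^T\big)w(t)\,dt,\qquad w(t)=(1+t^2)^2.
\end{equation*}
The next lemma shows that there are few such directions, regardless of $d$ and $m$.

\begin{lem}\label{lemrank}
For every control, every $s<1$ and every number $\Theta>0$,
\begin{equation*}
\E\rho(m\Theta\Gamma_s)\leq K\tau^{-1/2}\ln(1+\Theta).
\end{equation*}
\end{lem}

\begin{proof}
Let $\mathcal S$ be a finite-dimensional subspace of $L^2(w\,dt)$. Let $\psi_i$ and $\chi_i$ be the orthogonal projections of $\phi_i$ and $\sqrt\tau\phi_i'$ onto $\mathcal S$, and let $\mathcal E_i$ be the sum of the two squared errors. The vectors $\Av\psi_i(t)v_i$ and $\Av\chi_i(t)v_i$, $t\in\sR$, lie in a space of dimension at most $2\dim\mathcal S$. If $\Pi$ projects onto its orthogonal complement, Eq.~\eqref{bessel} gives $\tr(\Pi\Gamma_s)\leq\Av\mathcal E_i/m$. Since $S(I+S)^{-1}$ is bounded by both $I$ and $S$,
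\begin{equation}\label{rank}
\rho(m\Theta\Gamma_s)\leq2\dim\mathcal S+\Theta\Av\mathcal E_i.
\end{equation}
For any $\mathcal S$ we have $\mathcal E_i\leq\int(\phi_i^2+\tau\phi_i'^2)w\,dt\leq K\tau^{-1/2}(1+x_i^4)$. Also $P(\vert x_i\vert\geq y)\leq2e^{-y^2/8}$ by Eq.~\eqref{expo}. Taking $\mathcal S=\{0\}$ proves the lemma for $\Theta\leq2$.

For $\Theta>2$, let $R\geq2$. Take for $\mathcal S$ the real trigonometric polynomials of period $4R$ with frequencies $\vert\omega\vert\leq R/\sqrt\tau$, multiplied by the indicator of $[-2R,2R]$. Then $\dim\mathcal S\leq KR^2\tau^{-1/2}$. Suppose $\vert x_i\vert\leq R$. We approximate $\phi_i$ in three steps: restrict it to $[-2R,2R]$, replace it there by its periodization, and truncate the Fourier series.

For $l\neq0$, the interval $[-2R,2R]+4Rl$ is at distance at least $\vert l\vert R$ from $x_i$, and the variance of $\phi_i$ lies in $[\tau/4,4\tau]$. Hence the first two steps have squared error at most $K\tau^{-1/2}e^{-cR^2}$. The Fourier coefficient of the periodization at $\omega\in\frac{\pi}{2R}\mathbb Z$ has modulus at most $e^{-\omega^2\tau/8}/(4R)$. By Parseval's identity and $w\leq KR^4$ on $[-2R,2R]$, the third step obeys the same bound. The estimates for $\sqrt\tau\phi_i'$ differ only by polynomial factors, which the Gaussian decay absorbs.

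Using the general bound on $\mathcal E_i$ when $\vert x_i\vert>R$, we obtain $\E\mathcal E_i\leq K\tau^{-1/2}e^{-cR^2}$. Now let $R$ be a sufficiently large constant multiple of $\sqrt{\ln\Theta}$ in Eq.~\eqref{rank}.
\end{proof}

We can now prove the main finite sample bound. The parameter $\xi$ sets the trade-off between accuracy and probability.

\begin{thm}\label{thmfs}
Assume Eq.~\eqref{hyp}. For every $\xi\geq1$ there is a control such that
\begin{equation}\label{fs}
\E W_1(F^{g_1},\overline F)+\E\big\vert\Av\big(\ip{v_i}{g_1}^2-\vert v_i\vert^2\big)\big\vert\leq K\Big(\frac1{\sqrt{m\xi}}+\frac{\ln^2(2\xi)}m\Big)
\end{equation}
and
\begin{equation*}
\int_0^1\frac{\E N_s}\tau\,ds\leq K\xi,\qquad \E\vert g_1-B_1\vert^2\leq K\ln(2\xi).
\end{equation*}
\end{thm}

\begin{proof}
Take $Q_s=(I+m\xi^2\tau\,\Gamma_s)^{-1}$. Lemma \ref{lemrank} gives $\E N_s\leq K\tau^{-1/2}\ln(1+\xi^2\tau)$. Substituting $y=\xi^2\tau$, we get
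\begin{equation}\label{three}
\int_0^1\frac{\E N_s}{\tau}ds\leq K\xi,\qquad\int_0^1\frac{\E N_s}{\sqrt\tau}ds\leq K\ln^2(2\xi),\qquad\int_0^1\E N_s\,ds\leq K\ln(2\xi).
\end{equation}
In view of Lemma \ref{lement}, only Eq.~\eqref{fs} remains to be proved. By Eq.~\eqref{resolvent},
\begin{equation}\label{noise}
\int_0^1\E\tr(Q_s\Gamma_s)\,ds=\int_0^1\frac{\E N_s}{m\xi^2\tau}\,ds\leq\frac K{m\xi}.
\end{equation}
The It\^o isometry therefore gives $\E\int M_s(t)^2w(t)\,dt\leq K/(m\xi)$ for all $s<1$. As $1/w$ is integrable, it follows that $\E\int\vert M_s(t)\vert\,dt\leq K/\sqrt{m\xi}$.

For the drift in Eq.~\eqref{ito}, Eq.~\eqref{loss} and $\int\vert\phi_i'\vert\,dt\leq K/\sqrt\tau$ yield
\begin{equation*}
\int_\sR\vert\Av a_i\phi_i'(t)\vert\,dt\leq\frac{KN_s}{m\sqrt\tau}.
\end{equation*}
By Eq.~\eqref{three}, $\E W_1(F_s,\overline F)$ is at most the right side of Eq.~\eqref{fs} for all $s<1$. Since $W_1(F_s,F^{g_1})\leq2\vert g_1-g_s\vert+2\sqrt\tau$, the bound passes to $F^{g_1}$.

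Finally, let $z=\Av x_iv_i=\int t\,b_t\,dt$. Then
\begin{equation*}
d\Av(x_i^2+\vert v_i\vert^2\tau)=2\ip{z}{dg_s}-\Av a_i\,ds.
\end{equation*}
Because $t^2/w(t)$ is integrable, $z^TQ_sz\leq K\tr(Q_s\Gamma_s)$. The second term of Eq.~\eqref{fs} is now bounded by Eq.~\eqref{noise}, Eq.~\eqref{loss} and Eq.~\eqref{three}.
\end{proof}

For the Kolmogorov distance, Eq.~\eqref{loss} is not enough, since the components that lose variance might all lie near the same point $t$. We need a control under which almost no component loses much.

Consider a standardized Gaussian vector with $m$ larger than a universal constant. Choose a unit vector $e$ such that $\Av v_i$ is a multiple of $e$, and let $\Pi=I-ee^T$. Let $\Gamma_s^0\preceq\Gamma_s$ be defined like $\Gamma_s$, with weight $1$ in place of $w$. For $\eps>0$ and $s\leq s_0=1-m^{-2}$, set
\begin{equation}\label{controlK}
S_s=\frac{\sqrt\tau}{\eps^2}\,\Pi\Gamma_s^0\Pi,\qquad Q_s=\Pi(I+S_s)^{-1}\Pi,
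\end{equation}
and let $Q_s=I$ for $s>s_0$. For $s\leq s_0$ we have $I-Q_s=ee^T+S_s(I+S_s)^{-1}$.

\begin{lem}\label{lemdeloc}
There is a universal $K_0$ with the following property. If $\eps\geq K_0\sqrt L\,m^{-3/4}$, then with probability at least $1-1/m$ all indices, except for a proportion at most $m^{-2}$, satisfy
\begin{equation*}
a_i\leq\ip{v_i}{e}^2+m^{-1/2}\qquad\text{for all }s\leq s_0.
\end{equation*}
\end{lem}

\begin{proof}
Fix an index $l$, and put $u=\Pi v_l$ and $h_s(t)=m\ip{b_t}{u}$. Writing $\Vert\cdot\Vert_2$ for the norm of $L^2(dt)$, we have
\begin{equation}\label{al}
a_l-\ip{v_l}{e}^2\leq v_l^TS_sv_l=\frac{\sqrt\tau}{m^2\eps^2}\big(\Vert h_s\Vert_2^2+\tau\Vert h_s'\Vert_2^2\big).
\end{equation}
At time $0$ every $\phi_i$ equals $\phi$, so $b_t$ is a multiple of $e$ and $h_0=0$. For $j=0,1$, It\^o's formula gives
\begin{equation*}
dh_s^{(j)}=-m\Av\big[\phi_i^{(j+1)}\ip{v_i}{u}\ip{v_i}{dg_s}\big]-\frac m2\Av\big[\phi_i^{(j+2)}a_i\ip{v_i}{u}\big]ds.
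\end{equation*}
We use $\Vert\phi_i^{(k)}\Vert_2^2\leq K\tau^{-k-1/2}$ for $k\leq3$, and $\Av\ip{v_i}{u}^2\leq1/m$.

By Eq.~\eqref{bessel}, the quadratic variation of the $L^2$-valued martingale part grows at rate at most
\begin{equation*}
m\Av\big[\Vert\phi_i^{(j+1)}\Vert_2^2\ip{v_i}{u}^2\big]\leq K\tau^{-j-3/2}.
\end{equation*}
It is therefore at most $K\tau^{-j-1/2}$ at time $s$. Apply Eq.~\eqref{expo} on each of the $O(L)$ dyadic ranges of $\tau\in[m^{-2},1]$. With probability at least $1-m^{-3}$, the squared norm of the martingale part is at most $KL\tau^{-j-1/2}$ for $j=0,1$ and all $s\leq s_0$. Call $l$ good when this happens. By Markov's inequality, with probability at least $1-1/m$ the proportion of indices that are not good is at most $m^{-2}$. We work on this event.

Let $A_s$ be the supremum of $m\Av a_i^2$ over times up to $s$. By the Cauchy--Schwarz inequality, the drift of $h_s^{(j)}$ has norm at most $K\sqrt{A_s}\,\tau^{-j/2-5/4}$. Its integral up to time $s$ has squared norm at most $KA_s\tau^{-j-1/2}$. So Eq.~\eqref{al} gives, for every good $l$,
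\begin{equation*}
0\leq a_l-\ip{v_l}{e}^2\leq\frac{K(L+A_s)}{m^2\eps^2}\leq\frac{K(L+A_s)}{K_0^2L\sqrt m}.
\end{equation*}
Choose $K_0$ so that this is at most $1/(2\sqrt m)$ whenever $A_s\leq5$. We have $a_i\leq1$ for all $i$, and $\Av\ip{v_i}{e}^4\leq1/m$. Hence $A_s\leq5$ implies $A_s\leq2+\frac12+\frac1m\leq4$. Since $A$ is continuous on $[0,s_0]$ and $A_0\leq1$, we conclude that $A_{s_0}\leq4$. The lemma follows.
\end{proof}

\section{Proof of Main Results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{thmW}]
(a) Here $\overline F=\Phi$. Let $K_1$ be the constant in Eq.~\eqref{fs}, and apply Theorem \ref{thmfs} with $\xi=\max\{1,16K_1^2/(m\eps^2)\}$. If $\eps\geq KL^2/m$ with $K$ large enough, then $\xi\leq m$ and the right side of Eq.~\eqref{fs} is at most $\eps/2$. By Markov's inequality, $g_1$ lies in $A=\{g:W_1(F^g,\Phi)\leq\eps\}$ with probability at least $1/2$. Lemma \ref{lement} gives $\gamma(A)\geq\frac14e^{-K\xi}$, which is the claim.

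(b) Let $Z_1,\dots,Z_m$ be the independent variables and $R(u)=\#\{j:\Phi(Z_j)\leq u\}$. Since $R$ takes integer values,
\begin{equation*}
mW_1(\widehat F_n,\Phi)\geq2\int_0^1\vert R(u)-mu\vert\,du\geq\frac12.
\end{equation*}
This proves the first assertion, and we may assume $m\eps\geq1/2$. Fix an integer $k\geq1$. For $\theta\in[0,1]$ put $u_j=(j+\theta)/(k+2)$, $1\leq j\leq k$. If $W_1(\widehat F_n,\Phi)\leq\eps$, then
\begin{equation}\label{lattice}
\sum_{j=1}^k\vert R(u_j)-mu_j\vert\leq3km\eps
\end{equation}
for at least half of all $\theta$. By comparison with the volume of an $\ell_1$ ball, at most $(Km\eps)^k$ integer vectors $(R(u_j))_j$ satisfy Eq.~\eqref{lattice}.

Each such vector prescribes the counts in $k+1$ cells of length at least $1/(k+2)$. Represent these counts as independent Poisson variables conditioned to sum to $m$. A Poisson law of mean $\lambda$ has atoms of mass at most $\lambda^{-1/2}$, and the conditioning event has probability at least $1/(3\sqrt m)$. So each vector has probability at most
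\begin{equation*}
3\sqrt m\Big(\frac{k+2}m\Big)^{(k+1)/2}\leq\Big(\frac{Kk}m\Big)^{k/2}.
\end{equation*}
Averaging over $\theta$ gives $P(W_1(\widehat F_n,\Phi)\leq\eps)\leq2(K\eps\sqrt{mk})^k$. For $k=\lfloor c/(m\eps^2)\rfloor$ with $c$ small, this is at most $2e^{-k}\leq6\exp(-c/(m\eps^2))$. If this $k$ is zero, the claim is trivial.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coriso}]
Put $V=Y/\sqrt d$, $r=\vert V\vert$ and $\eta=\sigma^2/d$. Then $\E r^2=1$ and $\E(r^2-1)^2\leq\eta$. We may assume $\eta\leq1/4$, since $W_1(F_\theta,\Phi)\leq2$ for all $\theta$. The event $\Omega=\{r\notin[\frac12,2]\}$ has probability at most $1/2$, and $\E(1+r^2)\mathbf 1_\Omega\leq K\eta$.

The law of $V$ conditioned on $\Omega^c$ satisfies Eq.~\eqref{hyp} with $m=d/2$. Apply Theorem \ref{thmfs} to it with $\xi=d$. As $\E\ip{v}{g_1}^2\leq\vert v\vert^2$ for every fixed $v$, restoring the part of the law on $\Omega$ adds at most $K\eta$ to each expectation in Eq.~\eqref{fs}. Hence there is a deterministic $g$ with
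\begin{equation*}
W_1\big(\ip{V}{g},\,rZ\big)+\Big\vert\frac{\vert g\vert^2}d-1\Big\vert\leq K\Big(\eta+\frac{\ln^2d}d\Big).
\end{equation*}
Here $Z$ is standard normal and independent of $r$, and random variables stand for their laws. Write $g=\vert g\vert\theta$ with $\vert\theta\vert=1$. Then
\begin{equation*}
W_1\big(\ip{Y}{\theta},\ip{V}{g}\big)\leq\Big\vert\frac{\vert g\vert}{\sqrt d}-1\Big\vert\leq\Big\vert\frac{\vert g\vert^2}d-1\Big\vert.
\end{equation*}
It remains to show that $W_1(rZ,Z)\leq K\eta$. For every $y\geq0$,
\begin{equation*}
\int_\sR\Big\vert P(yZ\leq t)-\Phi(t)+\tfrac12(y^2-1)t\phi(t)\Big\vert\,dt\leq K(y^2-1)^2.
\end{equation*}
This is Taylor's formula in $y^2$ when $y\in[\frac12,2]$, and otherwise the left side is at most $K(1+y^2)$. Put $y=r$ and take expectations. The linear term vanishes, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmK}]
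We may assume that $m$ is large, since otherwise we can choose $K$ so that $\delta\geq1$. Use the control in Eq.~\eqref{controlK} with $\eps\geq K_0\sqrt L\,m^{-3/4}$. The functional $\rho$ is monotone, and it does not increase under compression by $\Pi$. Lemma \ref{lemrank} therefore gives, for $s\leq s_0$,
\begin{equation}\label{NK}
\E N_s\leq1+K\tau^{-1/2}\ln\Big(1+\frac{\sqrt\tau}{m\eps^2}\Big)\leq K\min\Big\{\frac L{\sqrt\tau},\,1+\frac1{m\eps^2}\Big\}.
\end{equation}
Let $D=\sup_{s\leq s_0}\sup_t\vert F_s(t)-\Phi(t)\vert$. We bound the two terms of Eq.~\eqref{ito} in turn.

The inequality $f(t)^2\leq\tau^{-1/2}(\Vert f\Vert_2^2+\tau\Vert f'\Vert_2^2)$ shows that $(\Pi b_t)(\Pi b_t)^T\preceq(\eps^2/\tau)S_s$. By Eq.~\eqref{resolvent}, $b_t^TQ_sb_t\leq\eps^2/\tau$, so $[M(t)]_{s_0}\leq2\eps^2L$. Consider the grid $t_j=\Phi^{-1}(j/\lceil m\rceil)$, $0<j<\lceil m\rceil$. By Eq.~\eqref{expo}, with probability at least $0.9$ we have $\vert M_s(t_j)\vert\leq K\eps L$ for all $j$ and all $s\leq s_0$.

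While $\tau\geq m^{-1/2}$, we bound the drift by $N_s/(m\tau)$, using Eq.~\eqref{loss}. By Eq.~\eqref{NK} and Markov's inequality, the integral of this bound is at most $KLm^{-3/4}$ with probability at least $0.9$.

For smaller $\tau$ we use Lemma \ref{lemdeloc}. If $x_i$ lies in an interval of length $\sqrt\tau$, then $\phi_i$ gives that interval mass at least $1/3$. The proportion of the $x_i$ in any such interval is therefore at most $3(\sqrt\tau+2D)$. Summing over a partition of the line gives $\Av\vert\phi_i'(t)\vert\leq K(\sqrt\tau+D)/\tau$. On the event of Lemma \ref{lemdeloc}, we deduce that
\begin{equation*}
\vert\Av a_i\phi_i'(t)\vert\leq\frac K\tau\Big(\frac1m+\frac{\sqrt\tau+D}{\sqrt m}\Big).
\end{equation*}
The integral of the right side over $m^{-2}\leq\tau\leq m^{-1/2}$ is at most $Km^{-3/4}+KLD/\sqrt m$.

Passing from the grid to all $t$ costs $1/m$, by monotonicity. Thus with probability at least $0.7$,
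\begin{equation*}
D\leq K\eps L+\frac{KL}{\sqrt m}\,D,
\end{equation*}
and hence $D\leq K\eps L$, because $m$ is large.

After time $s_0$, each $x_i$ moves by a $\cN(0,m^{-2})$ variable. Put $\eta=m^{-7/8}$. With probability at least $0.9$, the proportion of indices that move by more than $\eta$ is at most $1/m$. In that case
\begin{equation*}
F_{s_0}(t-2\eta)-\frac2m\leq F^{g_1}(t)\leq F_{s_0}(t+2\eta)+\frac2m\qquad\text{for all }t.
\end{equation*}
So $\sup_t\vert F^{g_1}(t)-\Phi(t)\vert\leq K_2\eps L$ with probability at least $1/2$, for a universal $K_2$. Since $N_s=0$ for $s>s_0$, Eq.~\eqref{NK} gives
\begin{equation*}
\int_0^1\frac{\E N_s}\tau\,ds\leq KL\Big(1+\frac1{m\eps^2}\Big).
\end{equation*}
Apply Lemma \ref{lement} with $\eps=\delta/(K_2L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
\emph{Upper bound.} Again we may assume that $m$ is large. Let $q_i(t)=\sup\{x:T_i(x)\leq t\}\in[-\infty,\infty]$. For $s\leq s_1=1-m^{-4}$ define
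\begin{equation*}
z_i^\pm(t)=\frac{q_i(t)\pm1/m-x_i}{\sqrt\tau},\qquad F_s^\pm(t)=\Av\Phi(z_i^\pm(t)),\qquad b_t^\pm=\tau^{-1/2}\Av\phi(z_i^\pm(t))v_i.
\end{equation*}
Then $\vert F_0^\pm-H\vert\leq1/m$. The point $x=(\ip{v_i}{g_{s_1}})_i$ lies in the range of $C$ and satisfies
\begin{equation}\label{sandwich}
F_{s_1}^--\Phi(-m)\leq H^x\leq F_{s_1}^++\Phi(-m).
\end{equation}
As in Eq.~\eqref{ito}, $F_s^\pm(t)$ has martingale part $M_s^\pm(t)=-\int_0^s\ip{b_t^\pm}{dg_r}$, and its drift is at most $N_s/(m\tau)$ in absolute value.

Let $k=\lceil m^{1/3}\rceil$. Since $H$ is continuous, there are points $-\infty=t_0<\dots<t_k=\infty$ with $H(t_j)=j/k$. Use the control
\begin{equation*}
Q_s=\Big(I+m^4\sum_{\pm}\sum_{j=1}^{k-1}b_{t_j}^\pm(b_{t_j}^\pm)^T\Big)^{-1}.
\end{equation*}
Then $N_s\leq2k$, so the accumulated drift is at most $KkL/m$ at every $t$. By Eq.~\eqref{resolvent}, $[M^\pm(t_j)]_{s_1}\leq m^{-4}$. With probability at least $0.9$, all the $M_s^\pm(t_j)$ therefore stay within $1/m$ of zero. On this event, for all $j$ and $s\leq s_1$,
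\begin{equation*}
F_s^\pm(t_{j+1})-F_s^\pm(t_j)\leq\frac1k+\frac{KkL}m\leq\frac Kk.
\end{equation*}
The Cauchy--Schwarz inequality gives $(\phi(z)-\phi(z'))^2=\big(\int_z^{z'}y\phi(y)\,dy\big)^2\leq\vert\Phi(z)-\Phi(z')\vert$. Combining this with Eq.~\eqref{bessel}, we get on the same event, for $t_j\leq t\leq t_{j+1}$,
\begin{equation*}
\vert b_t^\pm-b_{t_j}^\pm\vert^2\leq\frac{F_s^\pm(t)-F_s^\pm(t_j)}{m\tau}\leq\frac K{mk\tau}.
\end{equation*}
Thus $M^\pm(t)-M^\pm(t_j)$ has quadratic variation at most $KL/(mk)$ on this event. Apply Eq.~\eqref{expo} at one point $t$ for each value of $H$ in $\lceil m\rceil^{-1}\mathbb Z\cap(0,1)$. With positive probability, $\vert M_{s_1}^\pm(t)\vert\leq KL/\sqrt{mk}$ at all these points. Eq.~\eqref{sandwich} and monotonicity now yield
\begin{equation*}
\sup_t\vert H^x(t)-H(t)\vert\leq KL\Big(\frac km+\frac1{\sqrt{mk}}\Big)\leq KLm^{-2/3}.
\end{equation*}

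\emph{Lower bound.} Fix $k\geq2$, and let $G_l$ and $Z_{lj}$, for $1\leq l\leq k$ and $1\leq j\leq k^2$, be independent standard normal variables. The vector $X$ consists of $k+1$ groups. Group $0$ is $G_1,\dots,G_k$. For $l\geq1$, group $l$ consists of the $2k^2$ variables
\begin{equation*}
k^{-1}G_l\pm\sqrt{1-k^{-2}}\,Z_{lj},\qquad1\leq j\leq k^2.
\end{equation*}
Here $n=k(2k^2+1)$. The matrix $\sum_iv_iv_i^T$ is diagonal with entries $3$ and $2(1-k^{-2})$, so $\Vert C\Vert=3$. Apply the map $l+\Phi$ to group $l$, for $0\leq l\leq k$. These maps have disjoint ranges.

Suppose that some values of the $G_l$ and $Z_{lj}$ give $n\sup_t\vert H^x-H\vert\leq k/10$. Then in each group the number of components at most $y$ is within $k/10$ of its expectation, for every $y$. Group $l\geq1$ is symmetric about $G_l/k$. At least $k^2$ of its components are at most $G_l/k$, and at most $k^2$ are smaller. Hence
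\begin{equation*}
2k^2\,\big\vert\Phi(G_l/k)-\tfrac12\big\vert\leq k/10.
\end{equation*}
As $\Phi(y)-\frac12\geq y/5$ on $[0,1]$, this forces $\vert G_l\vert\leq1/4$ for every $l$. All $k$ components of group $0$ are then at most $1/4$, whereas the expected number is $k\Phi(1/4)\leq0.6k$. This is a contradiction, so $\mathcal D\geq k/(10n)\geq cm^{-2/3}$.
\end{proof}

\section{Discussion}\label{disc}

In Wasserstein distance, a standardized Gaussian vector of effective size $m$ has, up to logarithms, as much freedom to arrange its empirical distribution as $m$ independent observations. Its very regular outcomes also lie close to typical ones. Theorem \ref{thmfs} with $\xi=m$ reaches mean accuracy $KL^2/m$ by moving the underlying standard Gaussian vector a root mean square distance of at most $K\sqrt L$.

Two questions are left open. The first is the exact logarithmic factor in Theorem \ref{thmW}. The second is the exponent of the smallest attainable Kolmogorov distance for standardized vectors, in the worst case over $C$. It is at least $3/4$ by Theorem \ref{thmK}, and at most $1$ by the example in Theorem \ref{thmW}(b). Theorem \ref{thmC} shows that an argument for any exponent above $2/3$ cannot extend to arbitrary marginals.

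\end{document}
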